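# A Short Proof of Three Step Quadratic Convergence for a Corrected Form of Saigal's Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1993 Saigal proposed a step size rule for the primal affine scaling method, with a theorem asserting three step quadratic convergence. The rule as printed needs three corrections, and we show by examples that the theorem is false if any one is omitted. For the corrected rule we give a short, self-contained proof of all its conclusions. On every infinite run with bounded objective values, the primal iterates converge to a relative interior point of the optimal face, the dual estimates converge to the analytic center of the dual optimal face, and the objective values converge three step quadratically. No non-degeneracy assumption is made.

**Key words:** Linear programming, affine scaling, quadratic convergence, degeneracy.

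**Abbreviated title:** A short proof for accelerated affine scaling

## 1 Introduction

Let $A$ be an $m\times n$ matrix. We study Dikin's primal affine scaling method [1] for the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

whose dual has the constraints $A^Ty+s=c$, $s\ge0$. Our assumptions are those of Saigal [5].

**Assumption 1** *Some feasible point is strictly positive.*

**Assumption 2** *The rows of $A$ are linearly independent.*

**Assumption 3** *$c^Tx$ takes more than one value on the feasible set.*

Tseng and Luo [10] proved that the primal iterates converge even under degeneracy. Following work of Tsuchiya [11] and Dikin [2], Tsuchiya and Muramatsu [13] established primal and dual convergence to optimality for steps of up to two thirds of the way to the boundary. Their proof was simplified in [3] and [7]. Tsuchiya and Monteiro [12] recognized the half step as an approximate Newton step for an analytic center, and obtained two step superlinear convergence. Building on this, Theorem 24 of [5] asserts three step quadratic convergence for a rule that places two corrector steps between predictor steps.

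That theorem is false for the rule printed in [5]. We therefore correct the rule, changing nothing but the choice of step size, and prove all the conclusions under the original hypotheses. Saigal returned to accelerated rules in [6] and [8]. We have not been able to consult those texts, and our counterexamples concern only [5].

The argument of [5] quotes the two-thirds theorem, several estimates from its proof, and the local theory of Newton's method. It then compares the optimality systems of an ellipsoidal problem and two center problems. We use none of this. One orthogonality relation yields an inequality valid for every step size (Proposition 4), which handles predictors and correctors alike. One potential function, almost monotone under both kinds of step, gives global convergence (Proposition 5). The analytic center appears only at the end, through the arithmetic-geometric mean inequality.

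Several ingredients are borrowed, although we prove everything that we use. Lemma 1 goes back to Dikin (see [14]), and its proof by sign patterns is essentially Stewart's [9]. The estimates in Proposition 2 are standard [3, 7, 10]. The normalized variables are those of [5, 12]. The potential function, and its behavior for steps of at most two thirds, come from [2, 11, 13]. Proposition 4 adapts a device of Roos and Vial [4], who bound the new Newton step by using the old dual estimate.

Section 2 states the method and Section 3 derives its basic estimates. Section 4 proves the inequality for one step, and Section 5 treats the two kinds of step. The main theorem is in Section 6. Section 7, which the proof does not need, examines the printed rule.

## 2 The Accelerated Method

Write $e$ for a vector of ones, $X_k=\operatorname{diag}(x^k)$ and $\phi(u)=\max_j u_j$. Norms are Euclidean.

**Step 0** Choose a feasible $x^0>0$ and constants $0<\alpha<1$, $0<\beta<\frac12$. Put $k=0$.

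**Step 1** Dual estimate:
$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k,\qquad d^k=X_ks^k .$$
If $s^k\le0$, stop. If $\|d^k\|=\phi(d^k)$, put $\alpha_k=1$ and go to Step 4.

**Step 2** Estimates of the gap and of the Newton step:
$$N_k=\Big\{j: x_j^k\le\sqrt{\phi(d^k)}\Big\},\qquad \gamma_k=|e^Td^k_{N_k}|,$$
and, if $\gamma_k>0$,
$$\epsilon_k=\left\|\frac{x^k_{N_k}}{\gamma_k}-\frac{(X_kd^k)_{N_k}}{\|d^k\|^2}\right\| .$$

**Step 3** Step size: put $\alpha_k=\max\{\beta,\hat\alpha_k\}$, with $\hat\alpha_k$ chosen as follows.

1. *Normal step.* If $\gamma_k\ge1$, then $\hat\alpha_k=\alpha$.
2. *Predictor step.* If $0<\gamma_k<1$, $\epsilon_k\le\gamma_k^{4/3}$, and neither of the two preceding steps was a predictor, then
$$\hat\alpha_k=1-\mu_k,\qquad \mu_k=\max\{\gamma_k,\ \epsilon_k/\gamma_k\}.$$
3. *Corrector step.* In all other cases,
$$\hat\alpha_k=\min\left\{\frac{\gamma_k\phi(d^k)}{2\|d^k\|^2},\ \frac23\right\}.$$

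**Step 4** Put $x^{k+1}=x^k-\alpha_kX_kd^k/\phi(d^k)$. If a component of $x^{k+1}$ is zero, stop. Otherwise increase $k$ by one and return to Step 1.

The wait of two steps is prescribed in the text of [5, Sections 1 and 7], and we have written it into the rule. The three corrections are these.

- **(a)** The printed threshold in $N_k$ is $\phi(d^k)$, without the square root. As we recall, square root thresholds also occur in [8, 12], and we claim no novelty here.
- **(b)** The printed rule has no lower bound $\beta$ and no provision for $\gamma_k=0$. The bound may be arbitrarily small, and the proof shows that it acts only finitely often.
- **(c)** The printed predictor has $\mu_k=\max\{\gamma_k,\sqrt{\epsilon_k}\}$.

As in [5, Section 2], we assume throughout that **the run is infinite and $\{c^Tx^k\}$ is bounded**. In particular $x^k>0$ and $\phi(d^k)>0$.

Estimates are asserted for all sufficiently large $k$. Their constants may depend on the run but not on $k$. We write $a_k\asymp b_k$ when $a_k=O(b_k)$ and $b_k=O(a_k)$.

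## 3 Basic Estimates

We often use the identity

$$s^Tp=c^Tp\qquad\text{whenever } s=c-A^Ty \text{ and } Ap=0. \tag{1}$$

Put $p^k=X_k^2s^k$ and $\lambda_k=\alpha_k/\phi(d^k)$, so that $x^k-x^{k+1}=\lambda_kp^k$. Step 1 gives $Ap^k=0$. Hence $c^Tp^k=\|d^k\|^2$, and

$$c^Tx^k-c^Tx^{k+1}=\lambda_k\|d^k\|^2\ge\beta\|d^k\|. \tag{2}$$

**Lemma 1** *Let $L$ be a subspace of $\mathbb R^n$ and let $a\in\mathbb R^n$. The set of $z\in a+L$ such that $Wz\perp L$ for some positive diagonal matrix $W$ is bounded.*

**Proof:** Otherwise there are such points $z^i$, with matrices $W_i$, for which $\|z^i\|\to\infty$. After passing to a subsequence, all $z^i$ have the same sign pattern and $z^i/\|z^i\|$ tends to a unit vector $u\in L$. Every nonzero $u_j$ has the sign of $z^1_j$. Thus $u^TW_1z^1>0$, a contradiction. ∎

**Proposition 2** *The sequence $\{s^k\}$ is bounded, and $\{x^k\}$ has a limit $x^*$. Put*
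$$g_k=c^Tx^k-c^Tx^*>0,\qquad N=\{j:x_j^*=0\},\qquad B=\{j:x^*_j>0\}.$$
*Then:*

1. $s_B^k=O(g_k^2)$ *and* $\|x_N^k\|\asymp\phi(d^k)\asymp\|d^k\|\asymp g_k$.
2. $N_k=N$, $\ \phi(d^k)=\phi(d^k_N)$ *and* $\gamma_k=g_k+O(g_k^3)$.
3. $\limsup g_{k+1}/g_k<1$.

**Proof:** Lemma 1, with $L$ the range of $A^T$, $a=c$ and $W=X_k^2$, bounds $s^k$.

Next take $L=\{u:Au=0,\ c^Tu=0\}$. The vectors $p^k/\|d^k\|^2$ lie in its translate $\{u:Au=0,\ c^Tu=1\}$, and $X_k^{-2}p^k=s^k\perp L$ by (1). So these vectors are bounded too, and (2) gives
$$\|x^k-x^{k+1}\|=O(c^Tx^k-c^Tx^{k+1}).$$
Summing shows that $x^k$ converges and that $x^k-x^*=O(g_k)$.

By (2), $\|d^k\|\le g_k/\beta$, and so $p^k=O(g_k^2)$. Since $x^*_B>0$, both $s^k_B$ and $d^k_B$ are $O(g_k^2)$. Now (1) gives

$$g_k=(s^k)^T(x^k-x^*)=e^Td^k_N+O(g_k^3). \tag{3}$$

Thus $N\ne\emptyset$ and $g_k=O(\phi(d_N^k))$. Also $d^k_N=O(\|x^k_N\|)$, because $s^k$ is bounded. This proves Part 1 and $\phi(d^k)=\phi(d^k_N)$.

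The threshold defining $N_k$ has order $\sqrt{g_k}$, while $x_N^k=O(g_k)$ and $x^k_B\to x_B^*>0$. Hence $N_k=N$, and (3) completes Part 2. Part 3 follows from (2) and Part 1. ∎

In particular $\gamma_k$ is eventually positive and tends to zero. So every late step is a predictor or a corrector.

## 4 The Affine Scaling Step in Normalized Variables

Define

$$v^k=\frac{x_N^k}{g_k},\qquad w^k=e-\frac{g_kd_N^k}{\|d^k\|^2},\qquad r_k=\|w^k\|,\qquad \tau_k=1-\frac{g_{k+1}}{g_k},\qquad t_k=\frac{\tau_k}{1-\tau_k}.$$

By Proposition 2, $v^k$ and $w^k$ are bounded, and $t_k$ is bounded away from zero. With $V_k=\operatorname{diag}(v^k)$,

$$e-w^k=\sigma_kV_ks^k_N,\qquad\text{where } \sigma_k=g_k^2/\|d^k\|^2\asymp1. \tag{4}$$

**Lemma 3** *The following relations hold:*

$$v^{k+1}=V_k(e+t_kw^k), \tag{5}$$

$$\alpha_k=\tau_k\,\phi(e-w^k),\qquad \frac{\gamma_k\phi(d^k)}{2\|d^k\|^2}=\frac{\gamma_k}{2g_k}\,\phi(e-w^k), \tag{6}$$

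$$\epsilon_k=\|V_kw^k\|+O(g_k^2). \tag{7}$$

**Proof:** By (2), $\tau_k=\lambda_k\|d^k\|^2/g_k$, so $\lambda_kd_N^k=\tau_k(e-w^k)$. Hence $x_j^{k+1}=x_j^k(1-\tau_k+\tau_kw^k_j)$ for $j\in N$. Division by $g_{k+1}=(1-\tau_k)g_k$ gives (5).

Both parts of (6) follow from $\phi(e-w^k)=g_k\phi(d^k)/\|d^k\|^2$. Finally, the vector whose norm is $\epsilon_k$ equals $V_kw^k+(g_k/\gamma_k-1)v^k$, which gives (7). ∎

The next result replaces the comparison with Newton's method.

**Proposition 4** *For steps of either kind,*

$$e^Tw^k=r_k^2+O(g_k^2r_k), \tag{8}$$

$$r_{k+1}\le|1-t_k|\,r_k+t_kr_k^2+O(g_k^2). \tag{9}$$

**Proof:** Since $s_B^k=c_B-A_B^Ty^k\to0$, the range of $A_B^T$ contains $c_B$, and hence every $s^k_B$. Using the pseudoinverse, write $s_B^k=A_B^T\eta^k$ with $\eta^k=O(g_k^2)$. Then $\bar s^k=s^k-A^T\eta^k$ vanishes on $B$.

Identity (1) with $p=x^l-x^*$ gives $(\bar s_N^k)^Tv^l=1$ for every $l$. Subtracting the equations for $l$ and $l+1$, and using (5), we get $(\bar s^k_N)^TV_lw^l=0$. Since $\bar s^k-s^k=O(g_k^2)$, it follows from (4) that

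$$(e-w^k)^TV_k^{-1}V_l\,w^l=O(g_k^2r_l). \tag{10}$$

The case $l=k$ is (8). For $l=k+1$, equation (5) shows that the coefficient of $w_j^{k+1}$ in (10) is
$$(1-w_j^k)(1+t_kw_j^k)=1-(1-t_k)w^k_j-t_k(w^k_j)^2 .$$
Combining this with (8) at $k+1$ yields
$$r_{k+1}^2=\sum_{j\in N}\big[(1-t_k)w_j^k+t_k(w_j^k)^2\big]w_j^{k+1}+O(g_k^2r_{k+1}).$$
The Cauchy-Schwarz inequality now gives (9). ∎

## 5 Behavior of Predictor and Corrector Steps

**Proposition 5** *The components of $v^k$ are bounded away from zero, $r_k\to0$, and*

$$r_k=O(\epsilon_k+g_k^2),\qquad \epsilon_k=O(r_k+g_k^2). \tag{11}$$

**Proof:** The potential $F_k=\sum_{j\in N}\log v_j^k$ is bounded above. By (5),
$$F_{k+1}-F_k=\sum_{j\in N}\log(1+t_kw^k_j).$$

*Predictor steps.* Here $\gamma_k\le\mu_k\le\gamma_k^{1/3}\to0$, so $\alpha_k=1-\mu_k$ and $x^{k+1}\ge\mu_kx^k$. Since $g_k\asymp\|x^k_N\|$, we have $t_k\le g_k/g_{k+1}=O(1/\mu_k)$. By (5) and (7),

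$$\|v^{k+1}-v^k\|=O(\epsilon_k/\mu_k+g_k)=O(g_k). \tag{12}$$

A component $v_j^k$ decreases only if $w_j^k<0$, that is, only if $\sigma_kv_j^ks_j^k>1$. As $\sigma_ks^k$ is bounded, such a component exceeds a fixed positive constant. Therefore $F_{k+1}-F_k\ge-O(g_k)$.

*Corrector steps.* We claim that, for a constant $\delta>0$,

$$F_{k+1}-F_k\ge\delta r_k^2-O(g_k^2). \tag{13}$$

If $w^k\ge0$, this holds term by term, because $w^k$ is bounded and $t_k$ is bounded away from zero.

Otherwise $\phi(e-w^k)>1$. Since $\gamma_k/(2g_k)\to\frac12>\beta$, equation (6) gives $\alpha_k=\hat\alpha_k\le\frac23$ and $\tau_k\le\gamma_k/(2g_k)\le0.6$. It also gives
$$\rho:=\min_j(1+t_kw_j^k)=\frac{1-\alpha_k}{1-\tau_k}<1,\qquad \frac{t_k}{2\rho}=\frac{\tau_k}{2(1-\alpha_k)}\le0.9 .$$
Whenever $1+u\ge\rho$,
$$u-\log(1+u)=\int_0^u\frac{\xi\,d\xi}{1+\xi}\le\frac{u^2}{2\rho}.$$
Thus $F_{k+1}-F_k\ge t_k(e^Tw^k-0.9\,r_k^2)$. Since $t_k\le1.5$, (8) proves (13).

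*Conclusion.* By Proposition 2, $\sum g_k<\infty$. So $F_k$ is bounded above and has summable decreases, and hence converges. As $v^k$ is bounded, its components stay away from zero, and (7) gives (11). Finally, $r_k\to0$ along correctors by (13), and along predictors by (11) and the test $\epsilon_k\le\gamma_k^{4/3}$. ∎

**Proposition 6**

1. *At a corrector step, $g_{k+1}\asymp g_k$ and $r_{k+1}=O(r_k^2+g_k^2)$.*
2. *At a predictor step, $g_{k+1}\asymp\mu_kg_k$ and $r_{k+1}=O(\epsilon_k/\mu_k+g_k)$.*

**Proof:** We have $\phi(e-w^k)=1+O(r_k)\to1$.

At a corrector, the second expression in (6) tends to $\frac12$. It thus lies between $\beta$ and $\frac23$, and equals $\alpha_k$. Hence $\tau_k=\gamma_k/(2g_k)=\frac12+O(g_k^2)$ and $t_k=1+O(g_k^2)$. Now apply (9).

At a predictor, $\epsilon_k\le\mu_k^2$ and $\gamma_k\le\mu_k$, so $r_k=O(\mu_k^2)$ by (11). By (6), $1-\tau_k=\mu_k+O(r_k)\asymp\mu_k$. Then (9) gives $r_{k+1}=O(r_k/\mu_k+g_k^2)$, and (11) finishes the proof. ∎

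## 6 Convergence and Rate of the Accelerated Method

**Theorem 7** *Under Assumptions 1-3, suppose that the method of Section 2 generates infinite sequences and that $\{c^Tx^k\}$ is bounded. Then:*

1. *$x^k$ converges to a point $x^*$ in the relative interior of the primal optimal face.*
2. *$(y^k,s^k)$ converges to the analytic center of the dual optimal face.*
3. *There is a $\theta>0$ such that, for all sufficiently large $k$,*
$$c^Tx^{k+3}-c^Tx^*\le\theta\,(c^Tx^k-c^Tx^*)^2 .$$

**Proof:** *The limits.* Let $q=|N|$. Summing the components of (4), and using (3) and $w^k\to0$, we find $\sigma_k\to q$.

The sequence $(y^k,s^k,v^k)$ is bounded, $y^k$ by Assumption 2. Let $(y^*,s^*,v^*)$ be any cluster point. Proposition 2 and (4) give
$$s^*_B=0,\qquad s_j^*=\frac1{qv_j^*}>0\quad(j\in N).$$
So $x^*$ and $(y^*,s^*)$ are strictly complementary optimal solutions. The primal optimal face therefore consists of the feasible $x$ with $x_N=0$. Part 1 follows from $x_B^*>0$.

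Any dual optimal $(y,s)$ has $s_B=0$, so $s_N^Tv^k=1$ by (1). In the limit,
$$\frac1q\sum_{j\in N}\frac{s_j}{s_j^*}=1 .$$
By the arithmetic-geometric mean inequality, $\prod_{j\in N}s_j\le\prod_{j\in N}s^*_j$, with equality only for $s=s^*$. Thus $(y^*,s^*)$ is the unique maximizer of this product on the dual optimal face, that is, its analytic center. The cluster point was arbitrary, so Part 2 follows.

*There are infinitely many predictors.* If all late steps were correctors, Proposition 6 would give a constant $C$ with
$$\frac{r_{k+1}}{g_{k+1}^2}\le Cr_k\,\frac{r_k}{g_k^2}+C .$$
Eventually $Cr_k\le\frac12$, so $r_k/g_k^2$ would be bounded. By (11), $\epsilon_k=O(\gamma_k^2)$, and a predictor would be taken after all.

*The rate.* Let step $k$ be a late predictor. Steps $k+1$ and $k+2$ are correctors, so
$$g_{k+3}\asymp g_{k+2}\asymp g_{k+1}\asymp\mu_kg_k .$$
Since $\mu_k\ge\gamma_k$, this shows $g_k^2=O(g_{k+3})$. Since $\epsilon_k/\mu_k\le\gamma_k$, three applications of Proposition 6 give
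$$r_{k+1}=O(g_k),\qquad r_{k+2}=O(g_k^2),\qquad r_{k+3}=O(g_k^4+g_{k+2}^2)=O(g_{k+3}^2).$$
These bounds use nothing about earlier cycles, so their constants do not accumulate.

By (11), $\epsilon_{k+3}=O(\gamma_{k+3}^2)$. Hence step $k+3$ is a predictor with $\mu_{k+3}=O(g_{k+3})$, and $g_{k+4}=O(g_{k+3}^2)$. It follows that any three consecutive late steps include a step $l$ with $g_{l+1}=O(g_l^2)$. As $\{g_k\}$ is decreasing, Part 3 follows. ∎

## 7 Comparison with the Printed Rule

We first show that correction (c) only removes a logarithmic factor.

**Theorem 8** *Under the hypotheses of Theorem 7, let Step 3 use the printed value $\mu_k=\max\{\gamma_k,\sqrt{\epsilon_k}\}$, with (a) and (b) retained. Then Parts 1 and 2 still hold. Moreover, $g_{k+3}\le g_k^2\,(\log(1/g_k))^\theta$ for some $\theta>0$ and all large $k$.*

**Proof:** Now $\epsilon_k/\mu_k\le\mu_k\le\gamma_k^{2/3}$ at a predictor. The bound in (12) becomes $O(g_k^{2/3})$, which is still summable. Everything else before the rate argument is unchanged.

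After a late predictor $k$, Proposition 6 gives $g_{k+3}\asymp\mu_kg_k=O(\mu_k^2)$ and $r_{k+1}=O(\mu_k)$, and then $\epsilon_{k+3}=O(\mu_k^4)$. Since $\mu_k^{5/2}=O(\mu_kg_k)$, we get $\epsilon_{k+3}=O(g_{k+3}^{8/5})$. So step $k+3$ is a predictor, with $\mu_{k+3}=O(\mu_k^2)$.

Thus $\mu_k/g_k$ grows by at most a constant factor per cycle, and $g_{k+3}\le C^kg_k^2$ for some $C$ and all large $k$. Finally, $g_{k+3}=O(g_k^{5/3})$ implies $k=O(\log\log(1/g_k))$. ∎

Each example below satisfies Assumptions 1-3 and contradicts Theorem 24 of [5] for the printed rule. Each remains a counterexample when the other two corrections are made.

**Example 1 (omitting (a)).** Minimize $2x_1+\frac12x_2$ subject to $x_3=1$, $x\ge0$. At $x=(a,4a,1)$ with $0<a\le\frac18$, we have $d=(2a,2a,0)$. The printed threshold gives $N_k=\{1\}$, $\gamma=2a$ and $\epsilon=\frac14$. The predictor test fails and $\hat\alpha=\frac14$. So every step multiplies $a$ by the same positive constant, and convergence is only linear.

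**Example 2 (omitting (b)).** Minimize $4x_1$ subject to $x_1+x_2=2$, $x\ge0$. At $x=(1+a,1-a)$ with $0<a\le0.1$,
$$d=2\rho\,(1-a,\,-1-a),\qquad \rho=\frac{1-a^2}{1+a^2}.$$
Either threshold gives $N_k=\{1,2\}$, $\gamma=4\rho a<1$ and $\epsilon>x_2/\gamma>1$. The step is a corrector, and it lowers the objective by $\gamma/2$. So $a$ becomes $(1-\rho/2)a$, and the iterates converge to the non-optimal point $(1,1)$.

**Example 3 (omitting (c)).** Minimize $K(x_1+x_2+x_3)$ subject to $x_4=1$, $x\ge0$, where $K$ is large. Put $\kappa=\sqrt6/(3K)$, and consider the points
$$(x_1,x_2,x_3)=\frac{g}{3K}(1+2a,\,1-a,\,1-a),\qquad 0<g<1,\quad |a|\le\tfrac14 .$$
Here $s=c$, and either threshold gives $N_k=\{1,2,3\}$ and $\gamma=g$. Direct calculation gives $\phi(e-w)=1+O(|a|)$ and
$$\epsilon=\kappa|f(a)|,\qquad a^{\rm new}=a-tf(a),\qquad\text{where } f(a)=\frac{a(1-a)(1+2a)}{1+2a^2}.$$
For small $a$, a corrector has $t=1$. It halves $g$ and replaces $a$ by $a^2(4a-1)/(1+2a^2)$.

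Write $\mu=\sqrt\epsilon$, and suppose $g\le\mu\le\min\{g^{2/3},\kappa^2\}$. Let $\sim$ mean that the ratio tends to $1$ as $K\to\infty$, uniformly over such points. Then $|a|\sim\mu^2/\kappa$, and the predictor test holds. The printed predictor has $1-\tau=\mu+O(|a|)\sim\mu$, so $|a^{\rm new}|\sim\mu/\kappa$. After this predictor and $i\le3$ correctors,

$$g^{(i)}\sim 2^{-i}\mu g,\qquad \epsilon^{(i)}\sim\kappa\,(\mu/\kappa)^{2^i}. \tag{14}$$

For $i=0,1$ the predictor test fails, so two correctors follow whether or not the wait is imposed. By (14), the values $g'$ and $\mu'$ after them satisfy
$$\mu'\sim\kappa^{-3/2}\mu^2,\qquad \frac{\mu'}{g'}\sim4\kappa^{-3/2}\,\frac\mu g,\qquad \frac{\mu'^3}{g'^2}\sim16\kappa^{-9/2}\mu\,\frac{\mu^3}{g^2}.$$

Fix a sufficiently large $K$. Each cycle then maps the region $g\le\mu\le\min\{g^{2/3},\kappa^5\}$ into itself and at least doubles $\mu/g$. Starting from $g=\mu=\kappa^5$, every third step is a predictor, and (14) shows that
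$$g_{k+3}/g_k^2\longrightarrow\infty .$$

The text of [5] also suggests a third corrector after the first predictor. This does not help. Start from $g=\kappa^{7/2}$ and $\mu=\kappa^{7/3}$. By (14), a predictor and three correctors lead to a point with $\mu\sim8g\sim\kappa^{35/6}$, which lies in the same region.
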